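# Stability of Non-Idling Scheduling on a Multi-Resource Server Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster schedulers such as Best-Fit are non-preemptive and non-idling: they never interrupt a job, and they never leave a job waiting if it fits. We ask which workloads such schedulers can support. For one server with many resources, in continuous time with Poisson arrivals and exponential service times, we show that no algorithm can answer this question. There is a fixed finite set of job types, using a fixed but large number of resources, for which no algorithm can distinguish arrival rates at which *every* non-idling scheduler is stable from rates at which *every* non-idling scheduler is unstable. These rates lie strictly inside the capacity region, though close to its boundary, so a scheduler that may idle supports all of them. We also settle the worst-case throughput of Best-Fit in the slotted model of Psychas and Ghaderi. Their single-resource guarantees of $1/2$ and $2/3$ cannot be improved, and with two resources Best-Fit with a linear score guarantees no positive fraction of the maximum throughput.

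## I. Introduction

A cluster scheduler packs jobs into servers subject to capacity constraints on CPU, memory and other resources. With finitely many job types, the largest supportable workload is the value of a linear program. The non-preemptive schedulers known to attain it sometimes leave capacity unused on purpose, so that a server can change its configuration. Packing heuristics such as Best-Fit and Tetris [2] instead start a waiting job whenever one fits. It is therefore natural to ask what throughput can be achieved without idling.

Psychas and Ghaderi [1] studied this question for one resource in slotted time. They proved that their Best-Fit algorithm BF-J/S supports at least $1/2$ of the maximum workload, and that a hybrid, VQS-BF, supports at least $2/3$. They asked whether these bounds are tight, and they left open the theory of several resources, for which they suggested Best-Fit with a linear score. They also gave an example in which jobs that depart at different times lock a server into an inefficient configuration. For servers that may fail to empty by chance, they proposed stalling, which is a form of idling.

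We show that this locking effect can carry out arbitrary computations. With enough resources, a single server simulates a counter machine, and no choice open to a non-idling scheduler disturbs the simulation. The answer of the machine decides whether the queue is stable. Hence the stability region of multi-resource Best-Fit has no algorithmic description, and neither does that of any other non-idling scheduler.

### A. Related Work

Throughput-optimal schedulers for finitely many types appear in [3]–[5]. Yao, Kowalik and Grosof [6] recently treated continuous multi-resource requirements by discretization. Best-Fit with queues has also been analyzed for one resource and unit service times [7], [8]. In that model the server empties in every slot, so no locking occurs.

The closest undecidability results are those of Gamarnik [9], for generalized priority policies that may idle, and Gamarnik and Katz [10], for static priority policies in networks. Both use deterministic arrivals and service times, and [10] also uses finite buffers and zero service times. Baeumer and Kresin [11] recently proved undecidability of stationarity for a class of Hawkes processes. Each of these results concerns one prescribed dynamics. Our system is a single Markovian server without routing, and the result holds for all non-idling schedulers at once.

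We use several known ideas. Groups of jobs that hold a resource until their queues empty behave like the random-capture algorithms of [12], [13]. Fluid limits, and instability through growing cycles, go back to [14], [15]. The simulation of a machine by a saturated linear network is due to Siegelmann and Sontag [16], and storing numbers in the timing of events follows Maass's work on spiking neurons [17].

### B. Main Contributions

1. **Undecidability for all non-idling schedulers.** For one continuous-time server with a fixed, large number of resources and fixed job types, stability is an undecidable property of the arrival rates under every non-idling scheduler. It is also undecidable whether *some* non-idling scheduler is stable, that is, whether idling is necessary (Theorem 1 and Corollary 1).
2. **Worst-case throughput of Best-Fit.** In the slotted model of [1], the guarantees $1/2$ for BF-J/S and $2/3$ for VQS-BF are tight. With two resources, Best-Fit with a linear score can be unstable at an arbitrarily small fraction of the maximum workload (Theorem 2).

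## II. System Model and Definitions

*Cluster Model.* There is one server with $d$ resources, each of capacity one. A set of jobs *fits* if its total requirement for each resource is at most one.

*Job Model.* There are finitely many job types, each with a requirement vector in $[0,1]^d$. The types arrive as independent Poisson processes with rate vector $\boldsymbol\lambda$. Service times are independent and exponential with mean one. Time is continuous, except in Section VI.

*Queueing Model.* The system starts empty, and $Q(t)$ is the number of jobs present at time $t$. A job in service is never interrupted. A scheduler may use $\boldsymbol\lambda$, the whole history and randomization, but it does not see service times or arrivals in advance. It is *non-idling* if, at all times, no waiting job fits alongside the jobs in service.

*Stability and Maximum Supportable Workload.* As in [1], a scheduler is *stable* if $\limsup_t\mathbb E[Q(t)]<\infty$. A feasible configuration is the vector of type counts of a set of jobs that fits. We write $\rho$ for the workload and $\rho^\star$ for the maximum supportable workload. Thus $\rho<\rho^\star$ means that $\boldsymbol\lambda$ is strictly dominated by a convex combination of feasible configurations. Schedulers that may idle can stabilize every such $\boldsymbol\lambda$ [4], [5].

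## III. Undecidability of Non-Idling Scheduling

There is a counter machine whose set $\mathcal A$ of accepted inputs and set $\mathcal R$ of rejected inputs are *recursively inseparable*: no decidable set contains $\mathcal A$ and is disjoint from $\mathcal R$ [18], [19]. Fix such a machine. It does not halt on the remaining inputs.

**Theorem 1.** *There are an integer $d$, a finite set of job types with rational requirements in $[0,1]^d$, and a computable map $\nu\mapsto\boldsymbol\lambda(\nu)$ from the natural numbers to positive rational rate vectors, such that $\rho<\rho^\star$ for every $\nu$ and the following hold.*

1. *If $\nu\in\mathcal A$, every non-idling scheduler is stable, and the time to empty the system has finite mean.*
2. *If $\nu\in\mathcal R$, every non-idling scheduler is unstable. In fact $\liminf_t Q(t)/t>0$ with positive probability.*

*Proof.* We outline the argument here. The server alternates between a heavy group of jobs $Z$ and two seed groups. At the end of each seed period it runs the counter machine from its initial configuration. The steps of the machine take geometrically decreasing amounts of time, so the length of the run has a bound that does not depend on the number of steps.

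If the machine accepts, $Z$ returns to service at once, and the next cycle is shorter. If it rejects, $Z$ is kept out for an extra period, and the next cycle is longer. Only a finite computation has to be reproduced in each cycle, so random fluctuations are harmless once the queues are large.

Section IV gives the construction and shows that $\rho<\rho^\star$. Section V analyzes the fluid limits. Appendices B and C deduce parts 1 and 2. ∎

**Corollary 1.** *For these job types, no algorithm decides any of the following from a rational vector $\boldsymbol\lambda$ with $\rho<\rho^\star$: whether a fixed non-idling scheduler, such as Best-Fit, is stable; whether some non-idling scheduler is stable; whether all non-idling schedulers are stable.*

*Proof.* Applied to $\boldsymbol\lambda(\nu)$, such an algorithm would separate $\mathcal A$ from $\mathcal R$. ∎

## IV. Construction of the Server

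### A. Groups and Admissible Sets

A *group* has two *lanes*, each holding at most one job in service. An ordinary group $i$ has one job type per lane, each with arrival rate $\lambda_i<1$. The two *seed* groups $S_1,S_2$ are different: each has a single type, of rate $2\lambda_i$, that may use either lane.

A group is *in service* if at least one of its lanes is occupied. Its *gain* is $g_i=\lambda_i/(1-\lambda_i)$. At fluid scale, an empty group that is blocked for time $t$ then needs time $g_it$ to empty again.

We will specify a family of *admissible* sets of groups that is closed under subsets and contains all singletons.

**Lemma 1.** *Suppose no minimal inadmissible set contains both seeds. Then there are rational requirements under which a set of jobs fits exactly when its jobs can occupy distinct lanes and their groups form an admissible set.*

*Proof.* Give each type a private resource that limits it to one job, or to two for a seed. For each minimal inadmissible set $B$, and each choice of one type from every group of $B$, add a resource of capacity $|B|-1$. A chosen seed type needs $1/2$ unit of it, every other chosen type needs one unit, and the remaining types need none. Since $B$ has at most one seed, this resource is exceeded exactly when all chosen types are present. Finally, normalize the capacities. ∎

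The lanes create a *lock*. If one lane of a group is occupied, a job for the other lane always fits. Jobs depart one at a time. So under any non-idling scheduler, a group in service keeps both lanes occupied for as long as it has jobs for both.

### B. A Network That Simulates the Machine

**Lemma 2.** *There are constants $r,X$, two coordinates $\mathrm{acc},\mathrm{rej}$, and a sequence $(W^n,b^n)_{n\ge2}$ of period $6$, consisting of nonnegative rational $r\times r$ matrices and rational vectors, with the following property. From $\nu$ one can compute a rational $x^1\in[0,1]^r$ such that the iterates*
$$x^n=(b^n-W^nx^{n-1})^+$$
*stay in $[0,X]^r$. Moreover, $x^{6l+1}_{\mathrm{acc}}$ is $1$ if the machine has accepted within $l$ steps and $0$ otherwise, and likewise for $\mathrm{rej}$.*

*Proof.* Make the halting states absorbing. Encode the state by indicator bits $\sigma_q$, and a counter with value $c$ by $y=2^{-c}$. Let $\mathrm{sat}(a)=\min(1,a^+)$. One step of the machine takes three layers, each applying $\mathrm{sat}$ to affine functions.

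1. Copy all variables, and compute the zero tests $\mathrm{sat}(2y-1)$.
2. For each state $q$ and each outcome of its test, let $z$ be the indicator of that outcome. Compute $\mathrm{sat}(\sigma_q+z-1)$, and $\mathrm{sat}(y+\sigma_q+z-2)$ for every counter.
3. Sum these quantities to get the new state bits and, with factors $1/2$, $1$ or $2$, the new counters.

Store $1-x$ along with every variable $x$, noting that $1-\mathrm{sat}(a)=\mathrm{sat}(1-a)$. Every affine function can then be written with nonnegative coefficients on the stored variables. The identity $\mathrm{sat}(a)=(1-(1-a)^+)^+$ splits each layer into two maps of the required form. Pad them to a common width $r$. The iterates are bounded because $W^n\ge0$. ∎

We also set $W^1=0$ and $b^1=x^1$.

### C. A Timetable for the Network

Let $\theta>0$ be a small rational. Put $\tau_0=0$ and $\tau_{n+1}=\tau_n+\theta^n$. *Lap* $n$ is the interval $[\tau_n,\tau_{n+1}]$, and *position* $p$ in it is the time $\tau_n+p\theta^n$.

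We will choose an increasing sequence of times called *marks*. A *timer* $(e,s,f;g)$ consists of marks $e<s<f$ and a gain $g>0$. It is *blocked* on $(e,s)$, is *active* on $(s,f)$, and *expires* at
$$s+g(s-e).$$
It *belongs to* lap $n$ if $f\in(\tau_n,\tau_{n+1}]$.

**Lemma 3.** *For all small $\theta$ and every $\nu$, there are marks $t_0=0$, $t_1=1$, $t_2=1+\theta/16$, $t_3,\dots$, which include every $\tau_n$, and timers with $s\ge1$, such that:*

- **(T1)** *For $k\ge2$, the mark $t_k$ is the largest expiry time of the timers with $f=t_k$.*
- **(T2)** *For $k\ge2$ there is a **control** timer $c_k$ with $s=t_{k-1}$ and $f=t_{k+1}$ that expires in $(t_k,t_{k+1})$.*
- **(T3)** *In each lap $n\equiv2\pmod 6$, the first three marks after $\tau_n$ are at positions $1/16$, $1/8$ and $3/16$. For $i\in\{\mathrm{acc},\mathrm{rej}\}$ there is a **guard** timer, active from position $0$ to $3/16$. It expires at a position in $(1/16,1/8)$ if $x_i^{n-1}=1$, and in $(1/8,3/16)$ if $x_i^{n-1}=0$.*
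- **(T4)** *A timer of lap $n\ge2$ has $e\ge\tau_{n-2}$. The pattern formed by the order of the marks, the timers and their gains repeats with period $6$ from lap $2$ on. Only the gains in lap $1$ depend on $\nu$, and they do so computably. All gains are rational and at most $C\theta$. The constant $C$ and the number of timers in a lap do not depend on $\theta$ or $\nu$.*

*Proof.* We use rational constants $H$ (large) and $\delta$ (small), chosen in that order and before $\theta$. Let
$$h_i=(r+1-i)H,\qquad a_i=\frac14+\frac{i}{4r+4}.$$
The marks of lap $n\ge1$ after $\tau_n$ are, in order:

- fixed marks at positions $1/16$, $1/8$, $3/16$;
- for each $i=1,\dots,r$, a fixed mark at $a_i$, followed by one *chain mark* for each $j$ with $W^n_{ij}>0$;
- *output marks* $o_{n,i}$ at positions $1-\delta(h_i-x_i^n)$, for $i=1,\dots,r$;
- fixed marks at $1-\delta H/2$ and $1$.

*Fixed marks.* A fixed mark $f$ at position $p$ is the expiry time of the timer $(\tau_{n-1},\tau_n,f;p\theta)$.

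*Chain and output marks.* Fix $i$, and let $m_0$ be the mark at $a_i$. Let $j_1,\dots,j_L$ be the indices $j$ with $W^n_{ij}>0$. Put $e_l=o_{n-1,j_l}$ and $\omega_l=\theta W^n_{ij_l}$ for $l\le L$. Put $e_{L+1}=\tau_{n-1}$ and $\omega_{L+1}=\theta v_i$, with $v_i$ chosen below. Define
$$\Omega_l=1+\sum_{l'>l}\omega_{l'},\qquad m_l=m_{l-1}+\frac{\omega_l}{\Omega_l}(m_{l-1}-e_l).$$
The chain marks are $m_1,\dots,m_L$. The $l$-th timer of the chain has $e=e_l$, $s=m_{l-1}$ and gain $\omega_l/\Omega_l$, so it expires at $m_l$. It has $f=m_l$ for $l\le L$, and $f=o_{n,i}$ for $l=L+1$.

Since $\Omega_lm_l=\Omega_{l-1}m_{l-1}-\omega_le_l$, summing gives
$$\Omega_l(m_l-m_0)=\sum_{l'\le l}\omega_{l'}(m_0-e_{l'}).\tag{1}$$
As $\Omega_{L+1}=1$, the position of $m_{L+1}$ is
$$a_i+\sum_jW^n_{ij}\big(\theta a_i+\delta(h_j-x_j^{n-1})\big)+v_i(1+\theta a_i).$$
Choose $v_i$ so that this equals $1-\delta h_i+\delta(b^n-W^nx^{n-1})_i$. The terms in $x^{n-1}$ agree, so $v_i$ does not depend on $x^{n-1}$. For small $\delta$ and $\theta$ we have $v_i\in(1/4,1)$.

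Add the timer $(\tau_{n-1},\tau_n,o_{n,i};(1-\delta h_i)\theta)$. The later of its expiry time and $m_{L+1}$ is at position $1-\delta h_i+\delta x_i^n$, which is $o_{n,i}$.

*Spacing.* Call the position of a mark *nominal* when it is evaluated with $x=0$ and $\theta\to0$. Let $\|W\|$ be the sum of all entries of the six matrices, and put $\kappa=\delta(1+X)(1+\|W\|)$. By (1), for small $\theta$ every mark is within $\kappa$ of its nominal position.

Consecutive nominal positions within a chain, or from the first output mark onward, differ by at least $\delta H\min(1/2,W_{\min})$, where $W_{\min}$ is the least positive matrix entry. For large $H$ this is at least $10\kappa$. For small $\delta$ all other nominal gaps are also at least $10\kappa$. In particular, the marks occur in the stated order.

*Controls.* Suppose $t_{k-1}\in[\tau_n,\tau_{n+1})$ with $n\ge1$. The control $c_k$ has $e=\tau_{n-1}$.

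If $t_k<\tau_{n+1}$, give it gain $\theta(\pi_k-\pi_{k-1}+5\kappa)$, where $\pi$ denotes nominal position in lap $n$. For small $\theta$ it expires within $2\kappa$ of position $\pi_k+5\kappa$, hence between $t_k$ and $t_{k+1}$.

If $t_k=\tau_{n+1}$, then $t_{k-1}$ is the fixed mark at $p=1-\delta H/2$. The gain $\theta(\delta H/2+\theta/32)/(1+\theta p)$ makes $c_k$ expire at position $1/32$ of lap $n+1$.

*Guards.* The guard for $i$ has $e=o_{n-1,i}$, $s=\tau_n$ and gain $\theta/(8\delta(h_i-\frac12))$. It expires at position
$$\frac18\cdot\frac{h_i-x_i^{n-1}}{h_i-1/2},$$
which gives (T3) because $h_i>3/2$.

Controls and guards expire before their marks $f$, so (T1) holds. Property (T4) follows from the formulas for the gains. ∎

### D. Job Types and Arrival Rates

The groups and their gains are as follows. The constant $G$ is chosen below.

| Group | Gain |
|---|---|
| heavy group $Z$ | $G$ |
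| seed $S_1$ | $1/(G(1+5\theta))$ |
| seed $S_2$ | $(1+\theta/32)/(G(1+5\theta))$ |
| delay groups $K_1,K_2$ | $10\theta$ |
| two groups for each timer of laps $1,\dots,7$ | the gain of the timer |

For $n\ge2$, a timer of lap $n+6$ reuses the groups of the corresponding timer of lap $n$. By (T4), these uses do not overlap.

All groups other than $Z,S_1,S_2$ are *light*. Let $\Lambda$ be the sum of their rates $\lambda_i$. By (T4), $\Lambda\le C_\Lambda\theta$ for an integer $C_\Lambda\ge1$ independent of $\theta$, $G$ and $\nu$. Take $G=200C_\Lambda$. Then fix $\theta\le1/100$ small enough that, for all $\nu$,
$$\frac{2\Lambda}{G}\le\frac{\theta}{100},\qquad \lambda_Z+2\Lambda<1,\qquad \Lambda+\lambda_{S_1}+\lambda_{S_2}\le\frac14.\tag{2}$$

*Phase* $k$ is the interval $(t_{k-1},t_k)$. Let $A_k$ consist of the groups of the timers active in phase $k$, with $S_1,S_2$ added to $A_1$ and $S_2$ added to $A_2$. Let $J_k$ consist of the timer groups that are neither active nor blocked in phase $k$. The pairs $(A_k,J_k)$ are periodic from lap $2$ on. Let $k^*$ be the phase between positions $1/16$ and $1/8$ of lap $2$.

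The admissible sets are the subsets of the following sets.

- **(K1)** $A_k$, and $A_k\cup\{j\}$ for $j\in J_k$.
- **(K2)** $\{Z,j\}$ for every light group $j$.
- **(K3)** $A_{k^*}$ with the two groups of the accept guard replaced by $Z$, and $A_{k^*}$ with the two groups of the reject guard replaced by $K_1,K_2$.

An admissible set containing $S_1$ stays admissible when $S_2$ is added. So no minimal inadmissible set contains both seeds, and Lemma 1 applies. The resulting job types do not depend on $\nu$.

Since $Gg_{S_2}<1$, we have $\lambda_Z+\lambda_{S_2}<1$. Use both lanes of both seeds for a fraction of time slightly above $\lambda_{S_2}$, and share the remaining time among the sets (K2). As $\Lambda<\lambda_Z$, this serves every type faster than it arrives. Hence $\rho<\rho^\star$.

## V. Fluid Analysis

### A. Fluid Limits

Represent the arrivals and departures of each type by unit-rate Poisson processes, run at the arrival rate and at the number of jobs in service, respectively. Let $V$ be the number of jobs outside $Z$ plus the smaller of the two job counts of $Z$.

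A sample path is $(N,\varepsilon)$-*regular* if it satisfies two conditions.

- **(R1)** Each of these Poisson processes stays within $\varepsilon N$ of its mean on $[0,2N/\varepsilon]$.
- **(R2)** Suppose a seed has jobs present but none in service throughout $[s,t]$, where $s\le N/\varepsilon$ is an integer. Then $t-s\le C_*m(s)+\varepsilon N$, where $m(s)$ counts the jobs of $Z$ and of the light groups at time $s$.

The constant $C_*$ is fixed in Appendix A.

Take regular paths with $N\to\infty$, $\varepsilon\to0$ and $V(0)=O(N)$, under arbitrary non-idling schedulers, and divide time and job counts by $N$. For $i\ne Z$, let the *backlog* $q_i$ be half the scaled number of jobs of group $i$. Let $q_Z$ be the smaller scaled count of $Z$. Let $T_i$ be half the scaled total service received by group $i$.

The functions $T_i$ are Lipschitz. So, by (R1), all these functions converge along a subsequence, uniformly on bounded intervals, to a *fluid limit*. The limit is *symmetric* on an interval if the two types of $Z$ receive the same limiting service there. We write $w$ for the total backlog of the light groups.

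A group is *held* on an open interval if, on each compact subinterval and for all large $N$, both its lanes are occupied throughout. It *waits* if, in the same sense, it has jobs but none in service.

**Lemma 4.** *For fixed $\varepsilon$, a path fails to be $(N,\varepsilon)$-regular with probability at most $Ce^{-cN}$, uniformly over initial states and non-idling schedulers. Every symmetric fluid limit has the following properties.*

- **(F1)** *$q_i(t)=q_i(0)+\lambda_it-T_i(t)\ge0$.*
- **(F2)** *An interval on which $q_i>0$ splits into a first part, where $i$ waits, and a second part, where $i$ is held. Either part may be empty. For light $i$, this is asserted only after a time at which $q_i=0$.*
- **(F3)** *If all groups of $B$ are held and $B\cup\{i\}$ is inadmissible, then $T_i$ is constant.*
- **(F4)** *If $i$ waits and $B\cup\{i\}$ is admissible, then $\sum_{j\notin B}T_j$ grows at rate at least $1/2$. If $w>0$, then $\sum_{j\ne Z}T_j$ grows at rate at least $1/2$.*
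- **(F5)** *If $q_Z(s)=w(s)=0$, every seed with positive backlog at $s$ is held immediately after $s$.*

*Proof.* See Appendix A. ∎

In the rest of this section, all fluid limits are symmetric.

### B. Cycles

A *checkpoint* is a time at which $q_Z=w=0$. At a checkpoint, put $U_i=q_{S_i}/(1-\lambda_{S_i})$ and $U=\max(U_1,U_2)$. The checkpoint is *balanced* if $U_1>0$ and
$$1+\theta/64\le U_2/U_1\le1+\theta/20.\tag{3}$$

**Lemma 5.** *A fluid limit reaches a checkpoint within a constant multiple of its initial total backlog. After a checkpoint with $U>0$, group $Z$ waits for a time $\beta\in[U,8U]$ and is then held for time $G\beta$. This ends at a checkpoint with values*
$$U_i'=g_{S_i}G\beta(1+\epsilon_i),\qquad 0\le\epsilon_i\le\theta/100.\tag{4}$$
*These values satisfy (3) strictly.*

*Proof.* By (F4) and (2), $\sum_{i\ne Z}q_i$ decreases at rate at least $1/4$ whenever $w>0$ or $Z$ waits. While $Z$ is held the seeds get no service, so $w$ itself decreases at rate at least $1/4$ whenever it is positive.

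Thus $w$ reaches zero within a constant multiple of the initial backlog. Suppose $q_Z>0$ at that time. Then $Z$ waits for a further time $\beta\ge0$, bounded in the same way, and is then held until $q_Z=0$. This last period lasts at least $G\beta$ and starts with $w\le\Lambda\beta$. So it ends with $w=0$, at a checkpoint.

Now let time $0$ be a checkpoint with $U>0$. By (F5) and (F2), each seed $S_i$ is held on $(0,U_i)$. No admissible set contains $Z$ and a seed, so $Z$ waits until some time $\beta\ge U$. The rate of decrease above gives $\beta\le4(q_{S_1}(0)+q_{S_2}(0))\le8U$. Then $Z$ is held for time $G\beta$, which ends at a checkpoint as before.

Each seed is empty at some time in $[0,\beta]$. Whenever it waits during $(0,\beta)$, (F4) with $B=\{S_1,S_2\}$ shows that the light groups are served at total rate at least $1/2$. Their total service by time $\beta$ is at most $\Lambda\beta$. So the seed waits for at most $2\Lambda\beta$, and $q_{S_i}(\beta)\le2\Lambda\beta\lambda_{S_i}$.

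Adding the arrivals $\lambda_{S_i}G\beta$ and using (2) gives (4). Finally, $U_2'/U_1'$ is within a factor $1+\theta/100$ of $1+\theta/32$, which gives (3) strictly. ∎

### C. Every Non-Idling Scheduler Follows the Timetable

Call a group $j\notin B$ *compatible* with $B$ if $B\cup\{j\}$ is admissible.

**Lemma 6.** *Let $t$ be at or after a checkpoint, and let the groups of $B$ be held immediately after $t$. Among the groups compatible with $B$, let $R$ be those with positive backlog at $t$, and let $I$ be the others. Suppose $Z\notin I$.*

1. *If $B\cup R$ is admissible, all groups of $R$ are held immediately after $t$.*
2. *If $R=\emptyset$, the groups of $I$ keep zero backlog as long as $B$ is held.*

*Proof.* By (F3), only groups in $B\cup R\cup I$ are served. Suppose a group of $R$ waits on $(t,t+u)$. By (F4), the groups of $I$ receive total service at least $u/2$ on that interval. By (F1) and (2), they receive at most $u/4$. With (F2), this proves part 1.

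For part 2, a group of $I$ with positive backlog either is held or waits. In both cases $\sum_{j\in I}T_j$ grows at rate at least $1/2$. So $\sum_{j\in I}q_j$ decreases whenever it is positive. ∎

**Proposition 1.** *At a balanced checkpoint, the waiting time of $Z$ satisfies $\beta\le(1+2\theta)U_1$ if $\nu\in\mathcal A$, and $\beta\ge(1+10\theta)U_1$ if $\nu\in\mathcal R$.*

*Proof.* Shift and rescale time so that the checkpoint is at $0$ and $U_1=1$. The seeds are held until $U_1=t_1$ and $U_2\in(t_1,t_2)$, respectively. We treat $S_2$ as the control $c_1$, and $S_1$ as the timer that expires at $t_1$.

Let $t^*$ be the first time at which a guard expires before position $1/8$ of its lap. It exists because the machine halts, and $1<t^*<1/(1-\theta)\le1+2\theta$.

We claim that until $t^*$ the groups $Z,K_1,K_2$ get no service, and that the groups of each timer $(e,s,f;g)$

- have zero backlog at $e$ and get no service on $(e,s)$;
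- are held from $s$ until the timer expires;
- have zero backlog whenever they are neither blocked nor held.

The first item gives backlog $\lambda_i(s-e)$ at time $s$, which takes time $g(s-e)$ to clear. So a group held from $s$ empties exactly at the expiry time.

Call a timer *running* strictly between $s$ and its expiry time. Let $B(t)$ consist of the groups of the timers running at $t$. For $t\in(t_{k-1},t_k]$, the set $B(t)$ contains the control $c_k$. This has two consequences.

First, $B(t)$ lies in no set (K2), and it lies in a set (K1) only if that set belongs to phase $k$ or $k+1$, up to periodic repetition. Indeed, a set (K1) contains both groups of a timer only if the timer is active in that phase. The seed $S_2$ occurs only in phases $1$ and $2$.

Second, for $t<t^*$, $B(t)$ lies in no set (K3). The control $c_k$ is in $A_{k^*}$ only if phase $k$ is one of the first two phases of a lap $n\equiv2\pmod6$. In that case both guards are running at $t$, and each set (K3) omits one of them.

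We prove the claim by induction over the finitely many marks and expiry times before $t^*$.

*Between two such times.* Suppose the interval lies in phase $k$. By (T1), $B=B(t)$ contains a timer with $f=t_k$. The two groups of that timer lie outside $A_{k+1}$, so no set (K1) of phase $k+1$ contains $B$. For $k=1$ the same holds because $B$ contains $S_1$.

The groups compatible with $B$ are therefore exactly those of $(A_k\cup J_k)\setminus B$. They have zero backlog at the start of the interval and keep it, by Lemma 6. By (F3), all other groups outside $B$ get no service.

*At a mark $t_k$.* The groups of $B(t_k)$ remain held by (F2). Every compatible group lies in $A_k\cup J_k\cup A_{k+1}\cup J_{k+1}$. By the induction hypothesis and (T1), the only ones with positive backlog are the groups $R$ of the timers with $s=t_k$. Since $B(t_k)\cup R\subseteq A_{k+1}$, Lemma 6 shows that they are held immediately after $t_k$.

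At an expiry time that is not a mark, the other running timers remain held by (F2), and no timer starts. This proves the claim.

At time $t^*$ exactly one guard expires. The control of the current phase and a timer that ends the phase are still running. So the compatible groups are those of the current sets $A_k\cup J_k$, which have zero backlog, together with those supplied by one set (K3).

If $\nu\in\mathcal A$, that set supplies $Z$. By Lemma 6, $Z$ is held immediately, so $\beta=t^*\le1+2\theta$.

If $\nu\in\mathcal R$, it supplies $K_1,K_2$. They are held immediately, and they remain held for time $10\theta t^*$. The set $\{Z,K_1,K_2\}$ is inadmissible, so $\beta\ge1+10\theta$. ∎

Combining Proposition 1 with (4), consecutive balanced checkpoints satisfy
$$\begin{aligned}
\frac{U_1'}{U_1}&\le\frac{(1+2\theta)(1+\theta/100)}{1+5\theta}\le1-\theta&&\text{if }\nu\in\mathcal A,\\
\frac{U_1'}{U_1}&\ge\frac{1+10\theta}{1+5\theta}\ge1+4\theta&&\text{if }\nu\in\mathcal R.
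\end{aligned}\tag{5}$$

## VI. Best-Fit with One or Two Resources

We now turn to the slotted model of [1], with one server. In each slot, jobs arrive, the scheduler acts, and then each job in service departs independently with probability $\mu\in(0,1)$.

Both algorithms of [1] considered here are non-idling. After a departure, BF-J/S repeatedly starts the largest waiting job that fits. VQS-BF, with parameter $J$, selects a maximum-weight configuration from a reduced set whenever the server empties. It serves that configuration first and fills the remaining space by Best-Fit.

**Theorem 2.** *Fix $\mu\in(0,1)$ and $\epsilon>0$. In each case below there is an instance with three job types and Poisson arrivals on which the scheduler is unstable.*

1. *One resource, BF-J/S, and $\rho\le(1/2+2\epsilon)\rho^\star$.*
2. *One resource, VQS-BF for a suitable $J$ with all sizes at least $2^{-J}$, and $\rho\le(2/3+2\epsilon)\rho^\star$.*
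3. *Two resources, $\rho\le3\epsilon\rho^\star$, and any non-idling scheduler that, when the server has just emptied, first starts a job maximizing a fixed linear score with nonnegative weights, not both zero.*

Together with Theorems 2 and 4 of [1], parts 1 and 2 show that the worst-case fractions are exactly $1/2$ and $2/3$. Part 3 covers Best-Fit with a linear score, and the packing score of [2].

*Proof.* Each instance has two large types and a *dust* type. Dust needs $2^{-m}$ of each resource and arrives at rate $m$. Its share of capacity, $m2^{-m}/\mu$, tends to zero as $m\to\infty$.

In each instance, one set $\mathcal C$ of large jobs exhausts a resource. Every other feasible set of large jobs leaves at least $1/10$ of each resource free. We will check that a server holding $\mathcal C$ stops holding it in the next slot with probability at least some $p>0$ independent of $m$.

Let $\pi_t$ be the probability that the server holds $\mathcal C$ in slot $t$. If it does not, then by non-idling it holds all the dust that arrived in that slot, or at least $\lfloor2^m/10\rfloor$ dust jobs. All of these must depart before it can hold $\mathcal C$ again. Hence
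$$\pi_{t+1}\le(1-p)\pi_t+e^{-m(1-\mu)}+\mu^{\lfloor2^m/10\rfloor}.$$
So $\limsup_t\pi_t\to0$ as $m\to\infty$. Below, $m$ is taken large.

*Part 1.* Use sizes $1/2$ and $3/5$ with rates $(1+\epsilon)\mu$ and $\epsilon\mu$, and let $\mathcal C=\{1/2,1/2\}$. If both jobs depart and a job of size $3/5$ arrives, the server leaves $\mathcal C$. Jobs of size $1/2$ depart at expected rate at most $\mu(1+\pi_t)$, which is eventually below their arrival rate by a fixed amount. Serving the types separately takes a fraction at most $1/2+2\epsilon$ of the time.

*Part 2.* Use sizes $2/5$ and $3/5$, each with rate $(2/3+\epsilon)\mu$. Let $\mathcal C=\{2/5,3/5\}$ and $J=m+1$. Suppose both jobs depart, and then some dust and two jobs of size $2/5$ arrive.

No configuration in the reduced set of [1] contains both large types, but one contains $3/5$ together with dust. So the new maximum-weight configuration either contains dust or consists of two jobs of size $2/5$. In both cases the server leaves $\mathcal C$.

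Give weights $1/2$ and $1$ to the two large types. Every feasible set other than $\mathcal C$ has weight at most $1$. So weight departs at expected rate at most $\mu(1+\pi_t/2)$, while it arrives at rate $\mu(1+3\epsilon/2)$. Using $\mathcal C$ for the large jobs and serving dust separately takes a fraction at most $2/3+2\epsilon$ of the time.

*Part 3.* By symmetry, assume the second resource has at least the weight of the first. Use requirements $(1,1/10)$ and $(9/10,9/10)$, each with rate $\epsilon\mu$. Let $\mathcal C$ be one job of the first type. The second type has the higher score, so a departure followed by an arrival of that type ends $\mathcal C$. The first type departs at expected rate $\mu\pi_t$, which is eventually below $\epsilon\mu/2$. Serving the types separately takes a fraction at most $3\epsilon$ of the time. ∎

## VII. Discussion and Open Problems

With finitely many job types, the workloads that a scheduler can support if it may idle are described by a linear program. Theorem 1 shows that this description has no computable counterpart for non-idling schedulers, even on one server. Theorem 2 shows that in slotted time the loss of Best-Fit can be large with only three job types.

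Theorem 1 has three limitations. The number of resources is fixed but very large, and we do not know whether two, or even one, would suffice for Best-Fit. The instances have $\rho$ close to $\rho^\star$, and we do not know whether stability remains undecidable at a small fraction of $\rho^\star$. Finally, the proof needs jobs to depart one at a time, so it does not apply to slotted geometric service.

In the other direction, parts 1 and 2 of Theorem 2 rely on simultaneous departures. The worst-case throughput of single-resource Best-Fit in continuous time is not determined here.

## Appendix: Proofs

Constants may depend on $\nu$, but not on the scheduler or the initial state. After a stopping time, a non-idling scheduler continues as a non-idling scheduler, so the estimates below can be restarted.

### A. Proof of Lemma 4

*Regularity.* Condition (R1) fails with exponentially small probability, by Chernoff's bound and Doob's inequality.

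For (R2), consider a period during which some seed has jobs but none in service. For $j=1,2$, let $u_j$ be the number of light jobs plus the number of jobs of the $j$-th type of $Z$. During this period:

$(*)$ *If $u_j>0$, a job counted by $u_j$ is in service. Also, $u_1$ and $u_2$ are never both zero.*

To see this, suppose no light job is in service. Then no seed job is in service either, since otherwise only seeds would be in service and the waiting seed would fit. So only jobs of $Z$ can be in service. By (K2) no light job is then present, and each type of $Z$ that is present is in service. If $u_1=u_2=0$, the waiting seed fits. This proves $(*)$.

Thus $u_j$ increases at rate $\lambda_Z+2\Lambda<1$, and decreases at rate at least one when it is positive. For small $\eta$, the drift of $e^{\eta u_1}+e^{\eta u_2}$ is at most a negative multiple of itself outside a bounded set. From that bounded set, the period ends within unit time with probability bounded below: it suffices that no job arrives and that the jobs counted by $u_1,u_2$ have short service times.

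So a period in progress at time $s$ lasts a further time $t$ with probability at most $Ce^{\eta m(s)-ct}$. Take $C_*=\eta/c$ and sum over the two seeds and the integers $s\le N/\varepsilon$.

*Differences within a group.* Let $\Delta$ be the difference of the two job counts of an ordinary group. If exactly one lane is occupied, the other type has no jobs. Hence
$$\Delta(t)=\Delta(0)+M(t)-\int_0^t\operatorname{sign}(\Delta)\,\mathbf 1\{\text{exactly one lane is occupied}\}\,ds,\tag{6}$$
where $M$ is a martingale. On a regular path, $|M|\le4\varepsilon N$ up to time $N/\varepsilon$. The integral only pushes $\Delta$ toward zero. So once $\Delta=o(N)$, it remains $o(N)$ on bounded fluid intervals, and the two types receive equal limiting service.

*Properties (F1)–(F4).* Property (F1) follows from (R1), using symmetry when $i=Z$.

On a compact interval where $q_i>0$, group $i$ has many jobs for both lanes. For a light group this uses (6) and the earlier time at which $q_i=0$. By the lock, the group switches at most once, from having no job in service to having both lanes occupied. The switching times converge because $T_i$ does. This gives (F2).

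Property (F3) is the packing constraint. For (F4), if only groups of $B$ were in service, a job of $i$ would fit. If only $Z$ were in service, a light job would fit. Each job in service contributes $1/2$ to the rate of the relevant sum.

*Property (F5).* Suppose $q_Z(s)=w(s)=0$ and a seed waits on $(s,t)$. Pass to a subsequence along which the scaled value of $|\Delta|$ for $Z$ at time $s$ converges in $[0,\infty]$.

If the limit is positive, the larger type of $Z$ has jobs throughout a short interval after $s$. By $(*)$ and symmetry, $q_Z+2w$ has slope at most $\lambda_Z+2\Lambda-1<0$ there. This is impossible, because it starts at zero.

If the limit is zero, the number of jobs of $Z$ and the light groups at fluid time $s+u$ is $O(uN)+o(N)$. Then (R2) gives $t-s-u=O(u)$, which is false for small $u$.

So the seed does not wait immediately after $s$, and (F2) gives (F5). ∎

### B. Proof of Theorem 1, Part 1

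Let $\nu\in\mathcal A$. By Lemma 5 and (5), there is $T_0$ such that every fluid limit with $V(0)=1$ that is symmetric on $[0,T_0]$ reaches $V\le1/4$ before $T_0$. It remains to handle unequal service of the two types of $Z$.

Let $\Delta$ be the difference of their counts, and let $\sigma$ be the first time at which $\Delta=0$. Let $\ell(t)$ be the time in $[0,t\wedge\sigma]$ during which exactly one lane of $Z$ is occupied. By (6), $|\Delta(t\wedge\sigma)|+\ell(t)$ is a martingale. On an $(N,\varepsilon)$-regular path,
$$|\Delta(t)|\le|\Delta(0)|-\ell(t)+12\varepsilon N,\qquad t\le N/\varepsilon.\tag{7}$$

*Step 1: a dichotomy.* There are $\delta_0,\varepsilon_0,N_0>0$ with the following property. On every $(N,\varepsilon_0)$-regular path with $V(0)=N\ge N_0$, either $V\le N/2$ at some time up to $T_0N$, or $\ell(T_0N)\ge\delta_0N$.

Otherwise there would be a fluid limit with $V\ge1/2$ on $[0,T_0]$, along paths with $\ell(T_0N)=o(N)$. Before $\sigma$ the two types then receive equal limiting service, and after $\sigma$ they do so by (6). The limit would be symmetric, contradicting the choice of $T_0$.

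*Step 2: drift of $V$.* If $V(0)=N\ge N_0$, let $h=T_0N$. Let $\tau$ be the earlier of $h$ and the first time at which $V\le N/2$. We may assume $\varepsilon_0\le1/T_0$, so a regular path has $O(N)$ arrivals by time $h$. Step 1 then gives a constant $C_0$ such that, on regular paths,
$$V(\tau)\le N/2+C_0\ell(\tau).\tag{8}$$
By Lemma 4, after enlarging $N_0$ we have $\mathbb E[V(\tau)]\le3N/4+C_0\mathbb E[\ell(\tau)]$.

If $V(0)<N_0$ and $\Delta(0)\ne0$, let $\tau=h=2$. With probability bounded below, no job arrives in $[0,2]$, the next service of the larger type of $Z$ lasts more than $2$, and the $V(0)$ jobs of the other types have total service time below $1$. On this event $\ell(2)\ge1$.

So there are $c\in(0,1/(4T_0)]$ and $C_1\ge C_0$ such that, in both cases,
$$\mathbb E[V(\tau)]\le V(0)-ch+C_1\mathbb E[\ell(\tau)].\tag{9}$$

*Step 3: exponential drift.* Put
$$\Phi=V+C_1|\Delta|,\qquad \xi=\Phi(\tau)-\Phi(0)+ch/2.$$
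Up to a constant factor, $|\xi|$ is at most $h$ plus the number of arrivals and departures by time $h$. That number is dominated by a Poisson variable of mean $O(h)$.

Take $\varepsilon=\min(\varepsilon_0,1/(48C_1))$. If $V(0)=N\ge N_0$, then (7) and (8) give $\xi\le-N/8$ on $(N,\varepsilon)$-regular paths. Lemma 4 and the Cauchy–Schwarz inequality then give $\eta_0>0$ and $N_1\ge N_0$ such that $\mathbb E[e^{\eta_0\xi}]\le1$ whenever $N\ge N_1$. By Jensen's inequality, the same holds for every $\eta\in(0,\eta_0]$.

If $V(0)<N_1$, then $h$ is bounded. As $|\Delta(0)|\to\infty$, the probability that $\sigma\le h$ tends to zero, so
$$\mathbb E|\Delta(\tau)|=|\Delta(0)|-\mathbb E[\ell(\tau)]+o(1).$$
By (9), $\mathbb E[\xi]\le-ch/4$ once $|\Delta(0)|$ is large. In these states $\xi$ has uniformly bounded exponential moments. Hence a single small $\eta$ gives $\mathbb E[e^{\eta\xi}]\le1$ for all states outside a finite set.

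*Step 4: conclusion.* Iterating Step 3, the time $\zeta$ to reach this finite set satisfies $\mathbb E[e^{\eta c\zeta/2}]\le e^{\eta\Phi(0)}$. From the finite set, the system empties within unit time with probability bounded below, and $\Phi$ has bounded exponential moments after that unit of time. So the time to empty has an exponential tail. In particular, busy periods have exponential tails, uniformly over the history before them.

The probability that the busy period in progress at time $t$ began in $[t-k-1,t-k)$ is therefore at most $Ce^{-c'k}$. On that event, $Q(t)$ is at most the number of arrivals in $[t-k-1,t]$. Applying Cauchy–Schwarz and summing over $k$ gives $\sup_t\mathbb E[Q(t)]<\infty$. ∎

### C. Proof of Theorem 1, Part 2

Let $\nu\in\mathcal R$. For a state of the stochastic system, define $q_i$ and $w$ from the unscaled job counts, and put
$$\bar U_i=\frac{q_{S_i}+\lambda_{S_i}q_Z/(1-\lambda_Z)}{1-\lambda_{S_i}}.$$
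While $Z$ is held in a fluid limit, this quantity is constant and equals the value of $U_i$ when $Z$ empties.

Call a state $\delta_1$-*good at scale* $N$ if $Z$ is in service, $\bar U_1=N$, the pair $(\bar U_1,\bar U_2)$ satisfies (3), and
$$q_Z\ge N/2,\qquad w\le q_Z/4,\qquad|\Delta|\le\delta_1N.\tag{10}$$
Here $\Delta$ is the difference of the two counts of $Z$. Such a state has $O(N)$ jobs.

Consider a fluid limit from good states with $\delta_1\to0$. It is symmetric by (6). Group $Z$ is held from time $0$, and $w$ reaches zero before $q_Z$ does. So the limit arrives at a balanced checkpoint with $U_1=1$.

Group $Z$ then waits for time $\beta$ and returns to service with $q_Z=\lambda_Z\beta$ and $w\le\Lambda\beta$. By Lemma 5 and (5), shortly after this return $\bar U_1\ge1+4\theta$. At that time (3) and the first two inequalities of (10) hold strictly at the new scale. All of this happens within a bounded time $T_1$, and $q_Z+q_{S_1}\ge1/2$ throughout.

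By compactness, there are $\delta_1>0$, $\varepsilon\le\min(\theta\delta_1/4,1/T_1)$ and $N_0$ with the following property. Every $(N,\varepsilon)$-regular path from a $\delta_1$-good state at scale $N\ge N_0$ reaches, within time $T_1N$, a $\delta_1$-good state at a scale $N'\ge(1+3\theta)N$, and $Q\ge N/4$ until then. The fluid limit supplies every condition on the new state except the one on $\Delta$. That one follows from (7):
$$|\Delta|\le\delta_1N+12\varepsilon N\le\delta_1N'.$$

Restart at the first such state, and repeat. The scales $N_k$ grow geometrically. By Lemma 4 the failure probabilities sum to at most $\sum_kCe^{-cN_k}$, which is below $1/2$ if the first scale is large. If no step fails, step $k$ ends by time $O(N_k)$, and $Q\ge N_k/4$ during it. Hence $\liminf_tQ(t)/t>0$.

Finally, from the empty system, there is positive probability that equally many jobs of the two types of $Z$ arrive, in any prescribed number, before any other event. The resulting state is good at an arbitrarily large scale. This proves linear growth with positive probability, and Fatou's lemma gives $\mathbb E[Q(t)]\to\infty$. ∎
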